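\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eu}{\mathrm{e}}

\title{A Short Analysis of Linear-Time Algorithms for\\ Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Tang (2020): for an adaptive monotone and adaptive submodular function on $n$ items under a cardinality constraint, the Adaptive Stochastic Greedy policy has approximation ratio $1-1/\eu-\epsilon$ and makes $O(n\log\frac1\epsilon)$ function evaluations. We compare each sample directly with the random set selected by an optimal policy. The argument rests on one identity and one geometric series, and it invokes no earlier result. A few more lines prove Tang's second theorem, on partition matroids, in a stronger form. The ratio of the same policy improves from $\frac{1-1/\eu-\epsilon}{4-2/\eu-2\epsilon}$ to $\frac{1-\epsilon}{2-\epsilon}$, and the hypothesis of fully adaptive submodularity is no longer needed.
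\end{abstract}

\section{Introduction}
The greedy algorithm maximizes a monotone submodular function over sets of $k$ out of $n$ items to within a factor $1-1/\eu$, at the price of $O(nk)$ function evaluations \citep{nwf}. \citet{lazier} show that it is enough to search a random sample of $\frac nk\log\frac1\epsilon$ items in each round. The ratio then drops by at most $\epsilon$, and the cost falls to $O(n\log\frac1\epsilon)$.

In the adaptive problem of \citet{gk}, selecting an item reveals its random state, and later selections may depend on what has been revealed. They prove that the greedy policy keeps the ratio $1-1/\eu$ when the objective is adaptive monotone and adaptive submodular. The main theorem of \citet{tang} states that the sampling guarantee carries over as well. The only proof we know of is the original one, which also appears in \citet{tang2}. Since an optimal policy has no fixed set of items for the sample to hit, that proof introduces a substitute: the $k$ items of largest current marginal utility. It then takes four steps.
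\begin{enumerate}
\item[(i)] The sample is likely to meet the substitute.
\item[(ii)] By symmetry, the expected gain is therefore almost as large as the average marginal utility of the substitute.
\item[(iii)] The total marginal utility of the substitute bounds the conditional marginal utility of the entire optimal policy. This is quoted from \citet[Lemma 6]{gk}, where it is proved through the conditional selection probabilities of the policy and a fractional relaxation of the budget.
\item[(iv)] Running another policy before the optimal one does not lower the expected utility. This needs an argument, because the objective need not be monotone under each realization. It is a second lemma of \citet[Lemma A.8]{gk}.
\end{enumerate}

Our first contribution is a proof without the substitute. The set $T$ selected by an optimal policy is random, unknown to the algorithm, and correlated with its observations. However, \emph{the next sample is independent of $T$}. We may therefore freeze $T$, along with all the states, and compare the sample with $T$ itself. The data-dependent bound (iii) and its relaxation then drop out, and (i) and (ii) become one geometric series. What is left of (iii), and all of (iv), are two cases of the identity that gives the expected gain of a single round. We prove this identity directly from the definition of marginal utility.

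Our second contribution concerns partition matroids. Here \citet{tang} compares his linear-time policy with a locally greedy policy, and that policy with the optimum. This requires a stronger hypothesis, fully adaptive submodularity, and gives a ratio of about $0.19$. Our two lemmas compare the same policy with the optimum in one step. They give the ratio $\frac{1-\epsilon}{2-\epsilon}$ under ordinary adaptive submodularity.

\emph{Remark:} Several ideas below are not ours. The recurrence for the optimality gap is due to \citet{nwf}, and the charging argument behind the factor $1/2$ is due to \citet{fnw}. Lemma~\ref{lem:sample} is, in substance, the one-round estimate that \citet{lazier} apply to a fixed optimal set. Charging against the realized set of an optimal policy appears in the matroid analysis of \citet{gkmatroid}, for policies that select a nearly best feasible item in every round, which a sampling policy need not do. The conclusions of Lemma~\ref{lem:gap} are implicit in that analysis, which quotes (iv); see also \citet[Proposition 1]{fs}. What we add is the observation that these two estimates fit together with nothing in between, and a derivation of all the adaptive facts from one identity.

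\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$, and logarithms are natural. We fix $0<\epsilon<1-1/\eu$, the range in which the ratio $1-1/\eu-\epsilon$ is positive. In this range $\log\frac1\epsilon>0.45$.

\subsection{Items and States}
Let $E$ be a set of $n$ items and $O$ a set of states. A \emph{realization} is a map $\phi:E\to O$. The true realization $\Phi$ is drawn from a known discrete prior, under which the states may be correlated. A \emph{partial realization} $\psi$ is a map from a subset $\dom(\psi)\subseteq E$ to $O$. We write $\phi\sim\psi$ if $\phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations with $\Pr[\Phi\sim\psi]>0$ are considered. The utility is a function $f:2^E\times O^E\to\mathbb{R}_{\ge0}$ with $\Ex f(X,\Phi)<\infty$ for all $X\subseteq E$.

\subsection{Policies and Problem Formulation}
A \emph{policy} selects items one at a time and sees the state of each item it selects. Its next choice, or its decision to stop, is determined by what it has seen and by a random seed independent of $\Phi$. Selecting an item a second time has no effect. If $E(\pi,\Phi)$ is the set selected by $\pi$, then
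\[
f_{avg}(\pi)=\Ex f(E(\pi,\Phi),\Phi),
\]
where the expectation is over $\Phi$ and the seed. We let $\pi^{opt}$ maximize $f_{avg}$ among the policies that always obey the constraint under discussion, and we put $\OPT=f_{avg}(\pi^{opt})$.

\subsection{Adaptive Submodularity and Monotonicity}
\begin{definition}[\citealp{gk}]\label{def:delta}
The conditional expected marginal utility of an item $e$ given $\psi$ is
\[
\Delta(e\mid\psi)=\Ex\big[f(\dom(\psi)\cup\{e\},\Phi)-f(\dom(\psi),\Phi)\ \big|\ \Phi\sim\psi\big].
\]
The function $f$ is \emph{adaptive monotone} if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is \emph{adaptive submodular} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ for all $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

As in \citet{tang}, computing one value $\Delta(e\mid\psi)$ counts as one function evaluation. For a possibly random set $X\subseteq E$, we abbreviate
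\[
f(X)=f(X,\Phi),\qquad \Delta(e\mid X)=\Delta(e\mid\Phi|_X),
\]
where $\Phi|_X$ is the restriction of $\Phi$ to $X$. Both are random variables. Since $\Delta(e\mid Y)=0$ for $e\in Y$, the two properties in Definition~\ref{def:delta} together say that, with probability one,
\begin{equation}\label{eq:hyp}
\Delta(e\mid X)\ \ge\ \Delta(e\mid Y)\ \ge\ 0\qquad\text{for all } e\in E \text{ and } X\subseteq Y\subseteq E.
\end{equation}

\section{Adaptive Stochastic Greedy Policy}
In this section a policy may select at most $k$ items, where $k\in[n]$. For $B\subseteq E$ and $d\in[|B|]$, a \emph{$(B,d)$-sample} is the set obtained from $\lceil\frac{|B|}{d}\log\frac1\epsilon\rceil$ independent uniform draws from $B$. Sampling without replacement works equally well; see the Appendix. The policy $\pi^{asg}$ of \citet{tang}, shown in Algorithm~\ref{alg:asg}, takes the best item of a fresh $(E,k)$-sample in each round. Its seed is the sequence of samples, and ties are broken by a fixed order.

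\begin{algorithm}[ht]
\caption{Adaptive Stochastic Greedy $\pi^{asg}$}\label{alg:asg}
\begin{algorithmic}[1]
\STATE $A_0\leftarrow\emptyset$
\FOR{$r=1,\dots,k$}
\STATE draw a fresh $(E,k)$-sample $S_r$
\STATE select $e_r\in\arg\max_{e\in S_r}\Delta(e\mid A_{r-1})$ and observe its state
\STATE $A_r\leftarrow A_{r-1}\cup\{e_r\}$
\ENDFOR
\RETURN $A_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{tang}, Theorem 1]\label{thm:main}
For every adaptive monotone and adaptive submodular $f$, the policy $\pi^{asg}$ makes $O(n\log\frac1\epsilon)$ function evaluations and satisfies
\[
f_{avg}(\pi^{asg})\ge(1-1/\eu-\epsilon)\,\OPT .
\]
\end{theorem}

The number of evaluations is at most $k\lceil\frac nk\log\frac1\epsilon\rceil\le n\log\frac1\epsilon+n=O(n\log\frac1\epsilon)$. For the ratio we use two lemmas. The first involves only a fixed list of weights. Its proof, a geometric series, is in the Appendix.

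\begin{lemma}\label{lem:sample}
Fix $w:B\to\mathbb{R}_{\ge0}$ and $T\subseteq B$ with $|T|\le d$. A $(B,d)$-sample $S$ satisfies
\[
\Ex\max_{e\in S}w(e)\ \ge\ \frac{1-\epsilon}{d}\sum_{e\in T}w(e).
\]
\end{lemma}

The second holds for any policy that selects items $e_1,\dots,e_m$ in $m$ rounds. Put $A_r=\{e_1,\dots,e_r\}$ and $F_r=\Ex f(A_r)$. For the analysis, run $\pi^{opt}$ separately on the same $\Phi$, with an independent seed, and let $T$ be the set it selects.

\begin{lemma}\label{lem:gap}
If \eqref{eq:hyp} holds, then
\begin{align}
F_{r+1}-F_r&=\Ex\,\Delta(e_{r+1}\mid A_r) &&(0\le r<m),\label{eq:gain}\\
\OPT-F_r&\le\Ex\sum_{e\in T}\Delta(e\mid A_r) &&(0\le r\le m).\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
Let $T_j$ consist of the first $j$ distinct items selected by $\pi^{opt}$, or of all of them if there are fewer. Thus $T_0=\emptyset$ and $T_n=T$. Let $X=A_r\cup T_j$, and let $D$ be the next choice of either policy, that is, $D=\{e_{r+1}\}$ or $D=T_{j+1}\setminus T_j$. We claim that
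\begin{equation}\label{eq:id}
\Ex\big[f(X\cup D)-f(X)\big]=\Ex\sum_{e\in D}\Delta(e\mid X).
\end{equation}
Fix both seeds, which does not change the law of $\Phi$. Suppose that $\Phi|_X=\psi$ in some run. Under every realization extending $\psi$, both policies repeat that run up to and including their next choices, because they see the same states. Hence the event $\{\Phi|_X=\psi\}$ equals $\{\Phi\sim\psi\}$, and $X$ and $D$ are constant on it. As $|D|\le1$, identity \eqref{eq:id} conditioned on this event is the definition of $\Delta$. Averaging over $\psi$ and the seeds proves the claim.

Take $D=\{e_{r+1}\}$ in \eqref{eq:id}. For $j=0$ we get \eqref{eq:gain}. For $j=n$ we get, since $\Delta\ge0$, that $\Ex f(A_r\cup T)$ is nondecreasing in $r$, and so is at least $\Ex f(T)=\OPT$. Now take $D=T_{j+1}\setminus T_j$, sum over $j$, and use \eqref{eq:hyp}:
\[
\OPT-F_r\le\Ex\big[f(A_r\cup T)-f(A_r)\big]
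=\Ex\sum_{j=0}^{n-1}\ \sum_{e\in T_{j+1}\setminus T_j}\Delta(e\mid A_r\cup T_j)
\le\Ex\sum_{e\in T}\Delta(e\mid A_r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0\le r<k$. The sample $S_{r+1}$ is independent of $(\Phi,A_r,T)$. Given this triple, the set $T$ and the nonnegative weights $w(e)=\Delta(e\mid A_r)$ are fixed, and $|T|\le k$. So \eqref{eq:gain}, Lemma~\ref{lem:sample} and \eqref{eq:gap} give, in turn,
\[
F_{r+1}-F_r=\Ex\max_{e\in S_{r+1}}\Delta(e\mid A_r)
\ \ge\ \frac{1-\epsilon}{k}\,\Ex\sum_{e\in T}\Delta(e\mid A_r)
\ \ge\ \frac{1-\epsilon}{k}\,(\OPT-F_r).
\]
Equivalently, $\OPT-F_{r+1}\le(1-\frac{1-\epsilon}{k})(\OPT-F_r)$. Since $F_0\ge0$,
\[
\OPT-F_k\le\Big(1-\frac{1-\epsilon}{k}\Big)^k\OPT\le\eu^{-1+\epsilon}\,\OPT\le(1/\eu+\epsilon)\,\OPT,
\]
where the last step holds because the exponential function has slope at most $1$ on $[-1,0]$. Finally, $F_k=f_{avg}(\pi^{asg})$.
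\end{proof}

\section{Generalized Adaptive Stochastic Greedy Policy}
Now let $B_1,\dots,B_b$ partition $E$, and allow a policy to select at most $d_i$ items from $B_i$, where $d_i\in[|B_i|]$. The policy $\pi^{gasg}$ of \citet{tang}, shown in Algorithm~\ref{alg:gasg}, visits the blocks in any fixed order and spends $d_i$ rounds on $B_i$.

\begin{algorithm}[ht]
\caption{Generalized Adaptive Stochastic Greedy $\pi^{gasg}$}\label{alg:gasg}
\begin{algorithmic}[1]
\STATE $A_0\leftarrow\emptyset$; $r\leftarrow0$
\FOR{$i=1,\dots,b$}
\FOR{$d_i$ rounds}
\STATE $r\leftarrow r+1$; draw a fresh $(B_i,d_i)$-sample $S_r$
\STATE select $e_r\in\arg\max_{e\in S_r}\Delta(e\mid A_{r-1})$ and observe its state
\STATE $A_r\leftarrow A_{r-1}\cup\{e_r\}$
\ENDFOR
\ENDFOR
\RETURN $A_r$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:partition}
For every adaptive monotone and adaptive submodular $f$, the policy $\pi^{gasg}$ makes $O(n\log\frac1\epsilon)$ function evaluations and satisfies
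\[
f_{avg}(\pi^{gasg})\ge\frac{1-\epsilon}{2-\epsilon}\,\OPT .
\]
\end{theorem}

\begin{proof}
The number of evaluations is at most $\sum_i d_i\lceil\frac{|B_i|}{d_i}\log\frac1\epsilon\rceil\le n\log\frac1\epsilon+n$.

Let $m=\sum_i d_i$, and suppose that round $r+1$ is spent on $B_i$. Condition on $(\Phi,A_r,T)$ as before, and apply Lemma~\ref{lem:sample} to $T\cap B_i$, which has at most $d_i$ items. With \eqref{eq:gain} and \eqref{eq:hyp}, this gives
\[
F_{r+1}-F_r\ \ge\ \frac{1-\epsilon}{d_i}\,\Ex\sum_{e\in T\cap B_i}\Delta(e\mid A_r)
\ \ge\ \frac{1-\epsilon}{d_i}\,\Ex\sum_{e\in T\cap B_i}\Delta(e\mid A_m).
\]
Exactly $d_i$ rounds are spent on $B_i$. Summing over all rounds and using \eqref{eq:gap},
\[
F_m\ \ge\ F_m-F_0\ \ge\ (1-\epsilon)\,\Ex\sum_{e\in T}\Delta(e\mid A_m)\ \ge\ (1-\epsilon)(\OPT-F_m).
\]
Solving for $F_m=f_{avg}(\pi^{gasg})$ completes the proof.
\end{proof}

\emph{Remark:} Theorem~\ref{thm:partition} contains Theorem 2 of \citet{tang}. His hypothesis of fully adaptive submodularity requires, for every $V\subseteq E$ and $a\in[|V|]$, that the best conditional expected gain from selecting at most $a$ items of $V$ does not increase when the partial realization is extended. For adaptive monotone $f$, the case $|V|=1$ is adaptive submodularity. His ratio is $\frac12\cdot\frac{\alpha}{1+\alpha}$ with $\alpha=1-1/\eu-\epsilon$, while ours is $\frac{\beta}{1+\beta}$ with $\beta=1-\epsilon>\alpha$.

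The limit $1/2$ as $\epsilon\to0$ cannot be improved for this policy. Take $B_1=\{x,y\}$, $B_2=\{z\}$ and $d_1=d_2=1$. Let $f$ count covered points, where $x$ and $z$ cover the same single point and $y$ covers another, and break ties in favor of $x$. The first sample contains $x$ with probability at least $1-\epsilon$. Hence $f_{avg}(\pi^{gasg})\le1+\epsilon$, whereas $\OPT=2$.

\section{Conclusion}
A fresh sample is independent of the set that an optimal policy selects, so it can be compared with that set exactly as in the non-adaptive problem. Adaptivity then enters only through identity \eqref{eq:id}. This gives a self-contained proof of the ratio $1-1/\eu-\epsilon$ under a cardinality constraint. The same two lemmas give the ratio $\frac{1-\epsilon}{2-\epsilon}$ under a partition matroid constraint, with no further assumption on the objective.

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
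Let $N=|B|$ and $s=\lceil\frac Nd\log\frac1\epsilon\rceil$. The maximum is at least the weight of the first draw that lands in $T$, and at least $0$ if no draw does. A given $e\in T$ is that first draw with probability
\[
\frac1N\sum_{t=0}^{s-1}\Big(1-\frac{|T|}{N}\Big)^t
\ \ge\ \frac1N\sum_{t=0}^{s-1}\Big(1-\frac dN\Big)^t
=\frac{1-(1-d/N)^s}{d}
\ \ge\ \frac{1-\eu^{-sd/N}}{d}\ \ge\ \frac{1-\epsilon}{d}.
\]
Multiply by $w(e)$ and sum over $e\in T$.
\end{proof}

The lemma, and hence both theorems, also hold when $S$ is a uniform subset of $B$ of size $\min\{s,N\}$. Such a subset is obtained by adding uniformly random new items to the set of $s$ independent draws, and adding items cannot lower the maximum.

\begin{thebibliography}{9}
\bibitem[Fisher et~al.(1978)]{fnw}
M.~L. Fisher, G.~L. Nemhauser, L.~A. Wolsey. 1978. An analysis of approximations for maximizing submodular set functions---II. \emph{Mathematical Programming Study} 8, 73--87.

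\bibitem[Fujii and Sakaue(2019)]{fs}
K.~Fujii, S.~Sakaue. 2019. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. \emph{Proceedings of ICML}. arXiv:1904.10748.

\bibitem[Golovin and Krause(2011a)]{gk}
D.~Golovin, A.~Krause. 2011a. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42, 427--486.

\bibitem[Golovin and Krause(2011b)]{gkmatroid}
D.~Golovin, A.~Krause. 2011b. Adaptive submodular optimization under matroid constraints. arXiv:1101.4450.

\bibitem[Mirzasoleiman et~al.(2015)]{lazier}
B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, A.~Krause. 2015. Lazier than lazy greedy. \emph{Proceedings of AAAI}. arXiv:1409.7938.

\bibitem[Nemhauser et~al.(1978)]{nwf}
G.~L. Nemhauser, L.~A. Wolsey, M.~L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming} 14, 265--294.

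\bibitem[Tang(2020a)]{tang}
S.~Tang. 2020a. Linear-time algorithms for adaptive submodular maximization. arXiv:2007.04214.

\bibitem[Tang(2020b)]{tang2}
S.~Tang. 2020b. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. arXiv:2008.05004.
\end{thebibliography}

\end{document}
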